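\documentclass[final]{siamltex}

\usepackage{amsmath,amsfonts,amssymb}

\title{An elimination proof of the level set characterization of
$\mathcal{H}_{\infty}$ norms for time-delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\Lxi}{\mathcal{L}_{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}
\maketitle

\begin{abstract}
We consider the transfer function $G$ of a retarded system with pointwise
delays in the state and in the feedthrough term. Suppose that $\xi>0$ is not
a singular value of the feedthrough matrix and that $j\omega$ is not a
characteristic root. A theorem of Michiels and Gumussoy states that $\xi$ is
then a singular value of $G(j\omega)$ if and only if $j\omega$ is an
eigenvalue of a derivative operator $\Lxi$ with a nonlocal boundary
condition. We give a short proof, in which three linear equations are solved
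by substitution in two different orders. It requires no determinants, no
inverse of a block matrix and no intermediate nonlinear eigenvalue problem.
It also identifies the eigenspace of $\Lxi$ with the space of right singular
vectors. With one additional unknown the argument covers the spectral
discretization of $\Lxi$ on a symmetric mesh, at all frequencies where the
matrices involved are defined.
\end{abstract}

\section{Introduction}

The $\Hi$ norm measures the worst-case gain of a stable linear system. The
standard algorithms compute it by repeatedly locating the frequencies at
which a singular value of the transfer function takes a prescribed value.
This article concerns the theorem on which such level set methods rest in the
presence of delays. We consider
\begin{equation}\label{transfer}
G(j\omega)=C\Delta(j\omega)^{-1}B+De^{-j\omega\tau_0},\qquad
\Delta(\lambda):=\lambda I-A_0-\sum_{i=1}^m A_ie^{-\lambda\tau_i},
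\end{equation}
with real matrices $A_0,\ldots,A_m\in\R^{n\times n}$, $B\in\R^{n\times n_u}$,
$C\in\R^{n_y\times n}$, $D\in\R^{n_y\times n_u}$ and delays
$\tau_0,\ldots,\tau_m\geq0$. The points $\lambda$ where $\Delta(\lambda)$ is
singular are the characteristic roots. We call the system stable if they all
have negative real part, in which case
\[
\|G\|_{\Hi}=\sup_{\omega\geq0}\sigma_1(G(j\omega)).
\]

Without delays, the frequencies belonging to a level $\xi$ are read off from
the imaginary axis eigenvalues of a Hamiltonian matrix. This is due to Boyd,
Balakrishnan and Kabamba \cite{bbk}, who extended a result of Byers
\cite{byers}. Michiels and Gumussoy \cite[Theorem~2.3]{mg} showed that for
(\ref{transfer}) the matrix must be replaced by an operator $\Lxi$ on a
function space: if $\xi>0$ is not a singular value of $D$ and $j\omega$ is not
a characteristic root, then $\xi$ is a singular value of $G(j\omega)$ exactly
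when $j\omega$ is an eigenvalue of $\Lxi$. Their proof, modeled on one of
Genin, Stefan and Van Dooren \cite{genin}, evaluates the determinant of a
bordered matrix through two Schur complements. This leads to a nonlinear
eigenvalue problem, which a separate proposition links to $\Lxi$. The
companion paper \cite{gm} treats $\tau_0=0$ in the same way, and the later work
\cite{appeltans} refers back to \cite{mg} for the result.

Our approach is to write down the equation of the system, the equation of its
adjoint, and one equation that couples them through the input. Eliminating
the two states leaves the eigenvalue problem for $G^*G$. Eliminating the input
leaves the boundary condition of $\Lxi$. The theorem follows, in both
directions at once and with multiplicities.

The ingredients are classical. The passage from singular vectors to a state
and an adjoint state is the idea of \cite{bbk}; see also
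\cite[\S2]{bennermitchell}. Keeping the input as an unknown is familiar from
linear-quadratic control and from the extended matrix pencils of \cite{bsv},
and our three equations describe, up to phase factors, the kernel of the
bordered matrix in \cite{mg}. What we contribute is an arrangement in which
nothing but substitution remains to be done. No result from these papers is
used in the proofs.

\smallskip

Section~\ref{sectheo} contains the complete proof of the theorem and the
resulting formula for the $\Hi$ norm. In Section~\ref{secdisc} the same
argument is applied to the discretized operator. Section~\ref{seccon} compares
the proof with the earlier ones.

\subsection*{Notations and assumptions} We use the following symbols:

\medskip

\begin{tabular}{ll}
$j$: & imaginary unit\\
$A^T,\ A^*$: & transpose and conjugate transpose of $A$\\
$A^{-*}$: & inverse of $A^*$\\
$\sigma_1(A)$: & largest singular value of $A$\\
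$\ker,\ \mathcal{D}(\cdot)$: & null space and domain of an operator\\
$D_\xi$: & the matrix $D^TD-\xi^2I$
\end{tabular}

\medskip

\noindent Recall that the multiplicity of $\xi>0$ as a singular value of $A$ is
$\dim\ker(A^*A-\xi^2I)$. Time is scaled in such a way that all delays belong
to $[0,1]$. Stability is assumed only in Corollary~\ref{cornorm}.

\section{Theoretical basis}\label{sectheo}

\subsection{Relations with a system of three linear equations}

We first recall the operator of \cite{mg}. For $\xi\geq0$ with $D_\xi$
nonsingular, let
\[
\begin{array}{l}
M_0=\begin{bmatrix}A_0&-BD_\xi^{-1}B^T\\
-C^TC+C^TDD_\xi^{-1}D^TC&-A_0^T\end{bmatrix},\\[12pt]
M_i=\begin{bmatrix}A_i&0\\0&0\end{bmatrix},\quad
M_{-i}=\begin{bmatrix}0&0\\0&-A_i^T\end{bmatrix},\quad 1\leq i\leq m,\\[12pt]
N_1=\begin{bmatrix}0&0\\0&C^TDD_\xi^{-1}B^T\end{bmatrix},\quad
N_{-1}=\begin{bmatrix}-BD_\xi^{-1}D^TC&0\\0&0\end{bmatrix}.
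\end{array}
\]
For $\phi\in X:=\mathcal{C}([-1,1],\C^{2n})$ put
\[
\Gamma_\xi\phi:=M_0\phi(0)+\sum_{i=1}^m\big(M_i\phi(-\tau_i)+M_{-i}\phi(\tau_i)\big)
+N_1\phi(-\tau_0)+N_{-1}\phi(\tau_0).
\]
The operator is given by
\begin{equation}\label{defl}
\Lxi\phi=\phi',\qquad
\mathcal{D}(\Lxi)=\{\phi\in X:\ \phi'\in X,\ \phi'(0)=\Gamma_\xi\phi\}.
\end{equation}

Now fix $\omega\in\R$ and abbreviate $\Delta=\Delta(j\omega)$,
$E=De^{-j\omega\tau_0}$ and $G=G(j\omega)=C\Delta^{-1}B+E$. Let $\mathcal{S}$
be the space of all $(x,z,u)\in\C^n\times\C^n\times\C^{n_u}$ that satisfy
\begin{align}
\Delta x&=Bu,\label{state}\\
\Delta^*z&=C^T(Cx+Eu),\label{adjoint}\\
\xi^2u&=B^Tz+E^*(Cx+Eu).\label{coupling}
\end{align}
In words, the input $u$ produces the output $Cx+Eu$, this output drives the
adjoint system, and the adjoint system returns $\xi^2u$. The space
$\mathcal{S}$ can be described in two ways:

\begin{lemma}\label{lemelim}
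Let $\omega\in\R$ and $\xi\geq0$.
\begin{enumerate}
\item If $\Delta$ is nonsingular, then $(x,z,u)\mapsto u$ is an isomorphism
from $\mathcal{S}$ onto $\ker(G^*G-\xi^2I)$.
\item If $D_\xi$ is nonsingular, then $(x,z,u)\mapsto\phi$, where
\begin{equation}\label{defphi}
\phi(\theta)=e^{j\omega\theta}\begin{bmatrix}x\\z\end{bmatrix},\qquad\theta\in[-1,1],
\end{equation}
is an isomorphism from $\mathcal{S}$ onto $\ker(j\omega I-\Lxi)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.\ }
1. Equations (\ref{state})--(\ref{adjoint}) determine $x$ and $z$ from $u$,
with $Cx+Eu=Gu$ and $z=\Delta^{-*}C^TGu$. The remaining equation
(\ref{coupling}) becomes
\[
\xi^2u=(B^T\Delta^{-*}C^T+E^*)\,Gu=G^*Gu.
\]

2. Since $E^*E=D^TD$, equation (\ref{coupling}) determines $u$ from $x$ and
$z$, namely $u=-D_\xi^{-1}(E^*Cx+B^Tz)$. The remaining equations
(\ref{state})--(\ref{adjoint}) become
\begin{equation}\label{rows}
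\begin{aligned}
j\omega x&=\Big(A_0+\sum_{i=1}^mA_ie^{-j\omega\tau_i}\Big)x
-BD_\xi^{-1}\big(e^{j\omega\tau_0}D^TCx+B^Tz\big),\\
j\omega z&=-\Big(A_0^T+\sum_{i=1}^mA_i^Te^{j\omega\tau_i}\Big)z-C^TCx
+C^TDD_\xi^{-1}\big(D^TCx+e^{-j\omega\tau_0}B^Tz\big).
\end{aligned}
\end{equation}
Term by term, these are the two block rows of $\phi'(0)=\Gamma_\xi\phi$ for
the function (\ref{defphi}). Every solution of $\phi'=j\omega\phi$ has the form
(\ref{defphi}) for a unique pair $(x,z)$, so the assertion follows.
\hfill$\Box$

\smallskip

When both parts apply, the two null spaces have the same dimension. We have
thus proved \cite[Theorem~2.3]{mg}, together with a statement on
multiplicities:

\begin{theorem}\label{theomain}
Assume that $\xi>0$, $\omega\in\R$, and that $D_\xi$ and $\Delta(j\omega)$ are
nonsingular. Then $\xi$ is a singular value of $G(j\omega)$ if and only if
$j\omega$ is an eigenvalue of $\Lxi$. The multiplicity of the singular value
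equals the dimension of the eigenspace.
\end{theorem}

The condition on $\Delta(j\omega)$ only says that (\ref{transfer}) is defined
at $\omega$. For the stable systems considered in \cite{mg} it holds at every
frequency.

\begin{corollary}\label{cornorm}
If the system is stable, then\footnote{The lower bound on $\xi$ is misprinted
as $\sigma_1(D^TD)$ in the arXiv version of \cite[Corollary~2.4]{mg}.}
\[
\|G\|_{\Hi}=\inf\{\xi>\sigma_1(D):\ \Lxi\ \mbox{has no eigenvalue in}\ j\R\}.
\]
\end{corollary}

\noindent\textbf{Proof.\ }
The function $g(\omega)=\sigma_1(G(j\omega))$ is continuous, and it is even
because the data are real. It tends to $\sigma_1(D)$ as $\omega\to\infty$,
since $\Delta(j\omega)^{-1}\to0$. Hence $\gamma:=\sup g$ is finite and at least
$\sigma_1(D)$. Theorem~\ref{theomain} applies to every $\xi>\sigma_1(D)$. For
$\xi>\gamma$ it excludes eigenvalues in $j\R$. For $\sigma_1(D)<\xi<\gamma$ it
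provides one, because $g$ takes the value $\xi$ by the intermediate value
theorem. \hfill$\Box$

\subsection{Eigenfunctions and the nonlinear eigenvalue problem}

Under the assumptions of Theorem~\ref{theomain} the correspondence is
explicit. A right singular vector $u$ gives the eigenfunction (\ref{defphi})
with $x=\Delta^{-1}Bu$ and $z=\Delta^{-*}C^TGu$. Conversely, an eigenfunction
with blocks $\phi_1,\phi_2$ gives the right singular vector
\[
u=-D_\xi^{-1}\big(D^TC\phi_1(\tau_0)+B^T\phi_2(0)\big).
\]

The algorithm of \cite{mg} also makes use of the matrix
\[
H(\lambda,\xi):=\lambda I-M_0-\sum_{i=1}^m\big(M_ie^{-\lambda\tau_i}+M_{-i}e^{\lambda\tau_i}\big)
-N_1e^{-\lambda\tau_0}-N_{-1}e^{\lambda\tau_0}.
\]
It played no role above, but (\ref{rows}) is the equation
$H(j\omega,\xi)\left[\begin{smallmatrix}x\\z\end{smallmatrix}\right]=0$.
Therefore $\det H(j\omega,\xi)=0$ is a third equivalent condition in
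Theorem~\ref{theomain}. The three conditions remain equivalent for $\xi=0$,
provided that $D_0$ and $\Delta(j\omega)$ are nonsingular. Indeed,
Lemma~\ref{lemelim} still applies, and $n_y\geq n_u$, so that $0$ is a singular
value of $G$ exactly when $G^*G$ is singular. This recovers
\cite[Lemma~2.1 and Theorem~2.8]{mg}.

\section{Finite-dimensional approximation}\label{secdisc}

In computations $\Lxi$ is replaced by a matrix. We show that the counterpart
of Theorem~\ref{theomain} for this matrix, \cite[Theorem~3.4]{mg}, follows from
the same two eliminations. Nothing in Section~\ref{sectheo} depends on this
section.

\subsection{Discretization}

Take $N\geq1$ and points $\theta_{-N}<\cdots<\theta_N$ in $[-1,1]$ with
$\theta_{-k}=-\theta_k$. We identify a $\C^{2n}$-valued polynomial $\phi$ of
degree at most $2N$ with the vector of its values at these points. The matrix
$\Lxi^N$ of \cite{mg} is then defined by
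\[
(\Lxi^N\phi)_k=\phi'(\theta_k)\quad(k\neq0),\qquad
(\Lxi^N\phi)_0=\Gamma_\xi\phi.
\]
The role of $e^{j\omega t}$ is taken over by a collocation polynomial.

\begin{lemma}\label{lemcol}
For each $\omega\in\R$ there is exactly one scalar polynomial $p_N$ of degree
at most $2N$ with $p_N(0)=1$ and $p_N'(\theta_k)=j\omega\,p_N(\theta_k)$ for
$k\neq0$. It satisfies $p_N(t)=\overline{p_N(-t)}$ for $t\in\R$.
\end{lemma}

\noindent\textbf{Proof.\ }
The conditions form a square linear system. Let $q$ solve its homogeneous
version. Then $q(0)=0$ and $q'-j\omega q=c\,\psi$ for some $c\in\C$, where
$\psi(t)=\prod_{k=1}^N(t^2-\theta_k^2)$. If $\omega=0$, then $c=0$ by a
comparison of degrees. Otherwise $q=-c\sum_{l\geq0}(j\omega)^{-l-1}\psi^{(l)}$,
and
\[
0=-j\omega\,q(0)=c\sum_{l=0}^N(-1)^l\omega^{-2l}\psi^{(2l)}(0).
\]
All terms of the sum have the sign $(-1)^N$, so again $c=0$. Thus
$q'=j\omega q$ and $q(0)=0$, that is, $q=0$. This proves existence and
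uniqueness. As the mesh is symmetric, $t\mapsto\overline{p_N(-t)}$ meets the
same conditions as $p_N$, and the two must coincide. \hfill$\Box$

\subsection{Level sets of the discretized problem}

Fix $\omega\in\R$ and set
\[
\Delta_N=j\omega I-A_0-\sum_{i=1}^mA_i\,p_N(-\tau_i),\qquad p=p_N(-\tau_0).
\]
If $\Delta_N$ is nonsingular and $p\neq0$, define $Y_N=C\Delta_N^{-1}B$,
$X_N=\bar pD^TY_N$ and
\[
M_N(j\omega)=\begin{bmatrix}X_N+X_N^*+Y_N^*Y_N+D^TD&sX_N^*\\ sX_N&D^TD\end{bmatrix},
\]
where $s$ is a real or imaginary number with $s^2=|p|^{-2}-1$. The two
conditions on $\Delta_N$ and $p$ are implicit in \cite{mg}, where the same
matrix is used.

\begin{theorem}\label{theodisc}
Assume that $\xi\geq0$, $\omega\in\R$, that $D_\xi$ and $\Delta_N$ are
nonsingular, and that $p\neq0$. Then $j\omega$ is an eigenvalue of $\Lxi^N$ if
and only if $\xi^2$ is an eigenvalue of $M_N(j\omega)$. The two eigenspaces
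have the same dimension.
\end{theorem}

\noindent\textbf{Proof.\ }
Since $|p|$ need not equal one, we add an unknown $w\in\C^{n_u}$ and consider
\begin{align}
\Delta_Nx&=Bu,&\Delta_N^*z&=C^T\big(Cx+pD(u+sw)\big),\label{dstates}\\
D_\xi u&=-\bar pD^TCx-B^Tz,&D_\xi w&=-s\bar pD^TCx.\label{dinputs}
\end{align}
Equations (\ref{dstates}) determine $x$ and $z$ from $u$ and $w$, with
$\bar pD^TCx=X_Nu$ and $B^Tz=Y_N^*Y_Nu+X_N^*(u+sw)$. Then (\ref{dinputs})
becomes
$(M_N(j\omega)-\xi^2I)\left[\begin{smallmatrix}u\\w\end{smallmatrix}\right]=0$.

Alternatively, (\ref{dinputs}) determines $u$ and $w$ from $x$ and $z$. Because
$|p|^2(1+s^2)=1$, it gives
\[
p(u+sw)=-D_\xi^{-1}(D^TCx+pB^Tz).
\]
By the symmetry in Lemma~\ref{lemcol}, (\ref{dstates}) then becomes
(\ref{rows}) with $p_N(\pm\tau_i)$ in place of $e^{\pm j\omega\tau_i}$,
$0\leq i\leq m$. This is the middle block row of $\Lxi^N\phi=j\omega\phi$ for
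$\phi=p_N\left[\begin{smallmatrix}x\\z\end{smallmatrix}\right]$. By the
uniqueness in Lemma~\ref{lemcol}, the other block rows say precisely that
$\phi$ has this form.

Both eigenspaces are therefore isomorphic to the solution space of
(\ref{dstates})--(\ref{dinputs}). \hfill$\Box$

\section{Discussion of other proofs and concluding remarks}\label{seccon}

We have obtained the level set characterization for (\ref{transfer}) by
solving (\ref{state})--(\ref{coupling}) in two orders. The argument relates to
the existing ones as follows.

\begin{itemize}
\item The proof in \cite{mg,gm} applies Schur's determinant formula twice. One
application involves the inverse of a $2n\times2n$ block triangular matrix and
the identification of the resulting product with $G^*G-\xi^2I$. The
characteristic determinants are then cancelled, and the zeros of $\det H$ are
transferred to $\Lxi$. In Lemma~\ref{lemelim} the product $G^*G$ appears
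already factored, and the only matrices inverted are $\Delta$ and $D_\xi$,
whose inverses occur in the definitions of $G$ and $\Lxi$. What remains is the
comparison of (\ref{rows}) with the definition of the operator.

\item The delay-free proof in \cite{bbk} is closest in spirit, and it could be
adapted to delays by freezing the frequency. It carries a left and a right
singular vector, and recovers them from the two states by inverting a
$2\times2$ block matrix built from $D$, $D^T$ and $\xi$. Both $D^TD-\xi^2I$ and
$DD^T-\xi^2I$ appear, and the two implications are checked separately. Working
with the right singular vector alone removes the block inversion and yields
the matrices of (\ref{defl}) directly. Since each elimination is a bijection,
no converse has to be proved and no vector has to be shown to be nonzero.

\item For the discretized problem, \cite{mg} uses a factorization of the
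discretized matrix $H$, a block inverse, and a sequence of row and column
operations. In Theorem~\ref{theodisc} these are replaced by the additional
unknown $w$.
\end{itemize}

\smallskip

The determinant identity of \cite{mg} does carry information that elimination
does not provide, namely the order of $j\omega$ as a zero of
$\det H(\cdot,\xi)$. Our statements concern geometric multiplicities only,
which suffices for the characterization of the level sets and of the $\Hi$
norm.

\end{document}
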